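\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathcal P}
\newcommand{\Sq}{\overline{\mathcal S}_q}
\newcommand{\EE}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\pushfwd}{\mathbin{\triangleright}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\rm\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
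\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Hilbert's Thirteenth Problem for Parallel Compositions of
Monotone Operators, with Applications to Convex Minimization, Networks,
and Operator Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine which parallel compositions of $n$ monotone operators can be
obtained, exactly or in the limit, by superposing monotonicity-preserving
operations with $q$ arguments. The superpositions may have any depth, repeat
their arguments, and use any operation that respects linear intertwinings. None
of this freedom helps: a parallel composition with scalar coefficients is such a
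limit if and only if it is already a nest of parallel compositions with at most
$q$ arguments, in which each operator occurs once. In particular, for every
$n\geq 3$, an explicit operation with $n$ arguments cannot be approximated by
superposing operations with $n-1$ arguments. The obstruction is already present
for positive scalars. It therefore applies also to convex functions, resistor
networks, operator means, and holomorphic maps from the polydisc to the disc.
\end{abstract}

\noindent{\bfseries Keywords}
infimal convolution, martingale, matroid connectivity, monotone operator,
operator mean, parallel composition, parallel sum, superposition

\smallskip
\noindent{\bfseries Mathematics Subject Classifications (2020)}
Primary 47H05; Secondary 26B40, 32A10, 47A64, 05B35, 90C25.

\section{Introduction}

Let $A$ and $B$ be monotone operators on a real Hilbert space $\HH$. The two
classical ways to combine them are the sum $A+B$ and the parallel sum
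\cite{Ande69,Pass86}
\begin{equation}
A\infconv B=\big(A^{-1}+B^{-1}\big)^{-1}.
\end{equation}
Splitting methods exist for models in which these operations are mixed with
linear compositions \cite{Svva12} or nested in one another \cite{Chaf21}. Becker
and Combettes \cite{Beck14} added to this calculus the parallel composition
\begin{equation}
L\pushfwd A=\big(L\circ A^{-1}\circ L^*\big)^{-1}
\end{equation}
of $A$ by a bounded linear operator $L$. They observed that $A\infconv B$ is the
parallel composition of $A\times B$ by $(x,y)\mapsto x+y$. Further
monotonicity-preserving operations are studied in \cite{Bart16,Comb18,Comb23}.

We are concerned with the converse of this observation. A parallel composition
taken on a product space combines any number of operators on $\HH$ at once. Can
it be rebuilt from operations that combine only a few at a time? We allow a very
wide class of such operations, modeled on free function theory \cite{Kali14}.

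\begin{definition}
\label{d:1}
An operator $A\colon\HH\to\HH$ is \emph{regular} if it is strongly monotone and
Lipschitzian. A \emph{natural operation} with $q$ arguments is a rule $\Phi$
that assigns to regular operators $A_1,\ldots,A_q$ on any real Hilbert space a
regular operator on the same space and that satisfies, for every bounded linear
$K\colon\HH\to\GG$,
\begin{equation}
\label{e:nat}
\big[(\forall j)\;\,K\circ A_j=B_j\circ K\big]\quad\Rightarrow\quad
K\circ\Phi(A_1,\ldots,A_q)=\Phi(B_1,\ldots,B_q)\circ K.
\end{equation}
The \emph{superpositions of order $q$} form the smallest class of rules in
$(A_1,\ldots,A_n)$ that contains the rules $(A_1,\ldots,A_n)\mapsto A_i$, and
that contains $\Phi(\Psi_1,\ldots,\Psi_q)$ whenever it contains
$\Psi_1,\ldots,\Psi_q$ and $\Phi$ is a natural operation with $q$ arguments.
\end{definition}

Sums, inverses, parallel sums, rescalings, resolvents, Yosida approximations,
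resolvent averages, and the operation underlying the Douglas--Rachford algorithm
are natural. Regularity serves only to remove qualification conditions. An
operation may ignore some of its arguments.

\begin{problem}
\label{prob:1}
Let $n\geq 2$ and let $L_0,\ldots,L_n$ be linear forms on $\RR^p$ such that
$L_0\neq 0$ and $\bigcap_{i=1}^n\ker L_i=\{0\}$. Let each $L_i$ act from $\HH^p$
to $\HH$ with the same coefficients, and set
\begin{equation}
\label{e:Theta}
\Theta(A_1,\ldots,A_n)=L_0\pushfwd\bigg(\sum_{i=1}^nL_i^*\circ A_i\circ
L_i\bigg).
\end{equation}
Assume that the function
\begin{equation}
\label{e:theta}
\theta\colon\RPP^n\to\RPP\colon a\mapsto
\min_{y\in\RR^p,\,L_0y=1}\;\sum_{i=1}^na_i(L_iy)^2
\end{equation}
depends on each of its variables. Find the smallest $q\geq 2$ such that $\Theta$
is a pointwise limit of superpositions of order $q$.
\end{problem}

Several facts suggest that the answer might always be $q=2$. Every Kubo--Ando
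connection of two positive operators is a mixture of parallel sums
\cite{Kubo80}. Every rational positive real function of one variable is the
impedance of a series-parallel network \cite{Bott49}. The Karcher mean of any
number of matrices is a limit of iterated two-variable means \cite{Holb12}.
Repeating arguments is also a real resource, as the identity
\begin{equation}
\frac{\sum_{i<j}a_ia_j}{\sum_ia_i}
=\frac12\sum_{i}\Big(a_i\infconv\sum_{j\neq i}a_j\Big)
\end{equation}
shows. Its left-hand side has the same form as \eqref{e:theta} with $p=2$.

The known negative results do not settle the question. The theory of
series-parallel networks \cite{Duff65} concerns formulas in which each argument
occurs once. The counting arguments used for Hilbert's thirteenth problem
\cite{Vitu04} concern exact representations. They do not survive passage to the
limit, since every polynomial is built from binary operations. The closest
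result we know that does survive limits comes from operator theory. By And\^o's
inequality \cite{Ando63}, limits of superpositions of holomorphic maps from the
bidisc to the disc satisfy von Neumann's inequality, which can fail in three
variables \cite{Varo74}. That argument is confined to $q=2$, and it cannot
detect network functions such as \eqref{e:theta}, whose Cayley transforms
satisfy von Neumann's inequality.

We solve Problem~\ref{prob:1} completely. The operation $\Theta$ has an evident
decomposition into prime factors, which correspond to the 3-connected pieces of
the matroid of $(L_0,\ldots,L_n)$. We prove that the smallest $q$ is the largest
number of arguments of a prime factor. Thus every $q\geq 2$ occurs, and the
Wheatstone bridge requires $q=5$.

The proof associates with a superposition a martingale of gradients, whose
increments are constrained by a second-order Schwarz lemma. Martingales with
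constrained increments are familiar from \cite{Auma86}. The strategy is inspired
by the gap between laminates and general microstructures
\cite{Milt02,Sver92,Tart93}. For $n=3$, it comes down to the known triviality of
the separately convex hull of three points of the plane with distinct
coordinates. The main new ingredient is a rigidity property that holds for every
prime factor (Lemma~\ref{l:rigid}).

Section~\ref{sec:2} contains the notation and the preliminary results.
Problem~\ref{prob:1} is solved in Section~\ref{sec:3}. Section~\ref{sec:4} draws
consequences for convex minimization and splitting, and Section~\ref{sec:5} for
networks and operator means.

\section{Notation and preliminary results}
\label{sec:2}

\subsection{Notation and definitions}

For monotone operator theory we follow \cite{Livre1}. The resolvent of $A$ is
$J_A=(\Id+A)^{-1}$. A regular operator is bijective and its inverse is regular.
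The open unit disc is $\DD$, the open right half-plane is $\CC_+$, and $\PP_n$
is the set of holomorphic maps from $\CC_+^n$ to $\CC_+$.

For each $n$, let $\mathcal S_q$ be the smallest subset of $\PP_n$ that contains
the coordinate functions and is stable under substitution into functions of
$\PP_q$. Let $\Sq$ be its closure in $\PP_n$ for locally uniform convergence.
The number $n$ will be clear from the context. A function in $\Sq$ remains in
$\Sq$ if it is multiplied by a positive constant, or if some variables are
replaced by positive constants or by positive multiples of other variables.

The canonical basis vectors are denoted by $\delta_i$. Given a subspace $U$ of a
coordinate space and a set $Y$ of indices, $U|_Y\subset\RR^Y$ is the space of
restrictions to $Y$ of the vectors of $U$, and $U^Y\subset U|_Y$ is the space of
vectors of $U$ supported in $Y$. For every diagonal scalar product,
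\begin{equation}
\label{e:dim}
\dim U|_Y+\dim(U^\perp)^Y=|Y|.
\end{equation}

\subsection{Symbols}

The divided difference argument in the next proof is standard in free function
theory \cite{Kali14}.

\begin{lemma}
\label{l:symbol}
Let $\Phi$ be a natural operation with $q$ arguments. Then there exists
$\phi\in\PP_q$, called the \emph{symbol} of $\Phi$, such that on $\HH=\RR$
\begin{equation}
(\forall a\in\RPP^q)\quad\Phi(a_1\Id,\ldots,a_q\Id)=\phi(a)\Id.
\end{equation}
\end{lemma}
\begin{proof}
Regard $\CC$ and $\CC^3$ as real Hilbert spaces and let $a\in\CC_+^q$. By
\eqref{e:nat}, the operator $\Phi(a_1\Id,\ldots,a_q\Id)$ on $\CC$ commutes with
all complex multiplications. It is therefore the multiplication by a number
$\phi(a)$, and $\phi(a)\in\CC_+$ by regularity. Applying \eqref{e:nat} to the
embedding of $\RR$ in $\CC$ gives the stated identity.

Now fix $a_2,\ldots,a_q$ and set $\chi(t)=1/(1+\phi(t,a_2,\ldots,a_q))$. Let
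$\varepsilon>0$ and let $t_0,t_1,t_2$ be distinct, with real parts greater than
$\varepsilon$. The upper bidiagonal matrix $B$ with diagonal $(t_0,t_1,t_2)$ and
superdiagonal $(\varepsilon,\varepsilon)$ is regular and diagonalizable. Apply
\eqref{e:nat} to its three left eigenvectors. This shows that the resolvent of
$\Phi(B,a_2\Id,\ldots,a_q\Id)$ is the matrix $\chi(B)$. This matrix has norm at
most $1$, and its corner entry is $\varepsilon^2$ times the divided difference
$\chi[t_0,t_1,t_2]$. Hence
$|\chi[t_0,t_1]-\chi[t_0,t_2]|\leq\varepsilon^{-2}|t_1-t_2|$, and $\chi$ is
complex differentiable at $t_0$. The same applies to each variable, and Hartogs'
theorem yields $\phi\in\PP_q$.
\end{proof}

It follows that the symbol of a superposition of order $q$ lies in
$\mathcal S_q$.

\begin{lemma}
\label{l:vitali}
Let $\phi\in\PP_n$. Suppose that a sequence in $\Sq$ converges to $\phi$
pointwise on a dense subset of a nonempty open set $\Omega\subset\RPP^n$. Then
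$\phi\in\Sq$.
\end{lemma}
\begin{proof}
Let $(\phi_k)$ be the sequence. The functions $1/(1+\phi_k)$ are bounded by $1$
and form a normal family. Each of their cluster points agrees with $1/(1+\phi)$
on $\Omega$, hence on $\CC_+^n$. Thus $\phi_k\to\phi$ locally uniformly.
\end{proof}

\begin{lemma}
\label{l:schwarz}
Let $\psi\colon\DD^q\to\DD$ be holomorphic, with
$\psi(z)=\sum_j\mu_jz_j+h(z)+O(|z|^3)$, where $\mu_j\geq 0$ and $h$ is a
homogeneous quadratic polynomial. Then $\kappa=1-\sum_j\mu_j\geq 0$, and
\begin{equation}
\label{e:Q}
Q(z)=\sum_j\mu_j|z_j|^2-\Big|\sum_j\mu_jz_j\Big|^2+\kappa\sum_j|z_j|^2-\re h(z)
\end{equation}
is a nonnegative real quadratic form on $\CC^q$.
\end{lemma}
\begin{proof}
Let $z\in\DD^q$ and $|\beta|=1$, and set
$b_j(t)=(z_j+\beta t)/(1+\overline{z_j}\beta t)$. By the Schwarz lemma,
$t\mapsto t^{-1}\psi(tb_1(t),\ldots,tb_q(t))$ maps $\DD$ to $\overline{\DD}$.
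Its value at $0$ is $\sum_j\mu_jz_j$, whence $\kappa\geq 0$. The Schwarz--Pick
inequality at $0$ gives
\begin{equation}
\Big|h(z)+\beta\sum_j\mu_j(1-|z_j|^2)\Big|\leq 1-\Big|\sum_j\mu_jz_j\Big|^2.
\end{equation}
A suitable choice of $\beta$ yields
$|h(z)|\leq\kappa+\sum_j\mu_j|z_j|^2-|\sum_j\mu_jz_j|^2$. By continuity and
homogeneity, this holds on $\CC^q$ with $\kappa\max_j|z_j|^2$ in place of
$\kappa$.
\end{proof}

\subsection{Parallel composition}

In the setting of Problem~\ref{prob:1}, put
$V=\{(L_0y,\ldots,L_ny)\mid y\in\RR^p\}\subset\RR^{\{0,\ldots,n\}}$. The
subspaces that arise in this way will be called \emph{admissible}. They are those
for which $\delta_0\notin V$, $\delta_0\notin V^\perp$, and
\begin{equation}
\theta_V(a)=\min_{v\in V,\,v_0=1}\;\sum_{i=1}^na_iv_i^2
\end{equation}
depends on each variable.

For regular $A_1,\ldots,A_n$, the sum in \eqref{e:Theta} is regular on $\HH^p$.
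Since $L_0^*$ is a nonzero multiple of an isometry, $\Theta(A_1,\ldots,A_n)$ is
regular too. Moreover, $u=\Theta(A_1,\ldots,A_n)x$ if and only if there exist
$x_1,\ldots,x_n$ in $\HH$ such that
\begin{equation}
\label{e:graph}
(x,x_1,\ldots,x_n)\in V\otimes\HH\quad\text{and}\quad
(-u,A_1x_1,\ldots,A_nx_n)\in V^\perp\otimes\HH.
\end{equation}
Hence $\Theta=\Theta_V$ depends only on $V$, it is a natural operation, and its
symbol extends $\theta_V$. We denote this symbol by $\theta_V$ as well.

The minimizer $v(a)$ defining $\theta_V(a)$ is a rational function of $a$, and
$\partial_i\theta_V(a)=v_i(a)^2$. We can therefore fix $a^*\in\RPP^n$ such that
$v^*=v(a^*)$ has no zero entry. We set
\begin{equation}
\label{e:base}
\lambda_i=\frac{a_i^*(v_i^*)^2}{\theta_V(a^*)}\quad(1\leq i\leq n)
\qquad\text{and}\qquad
w^*=\Big(-1,\frac{\lambda_1}{v_1^*},\ldots,\frac{\lambda_n}{v_n^*}\Big).
\end{equation}
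Then $\lambda_i>0$, $\sum_i\lambda_i=1$ and, by optimality, $w^*\in V^\perp$.

\begin{definition}
For $Y\subset\{1,\ldots,n\}$, set $c(Y)=\dim V|_Y-\dim V^Y$. An admissible
subspace $V$ is \emph{prime} if $c(Y)\geq 2$ whenever $2\leq|Y|\leq n-1$.
\end{definition}

The function $c$ is the connectivity function of the matroid of
$(L_0,\ldots,L_n)$. For $n\geq 3$, primality is 3-connectivity in the sense of
Tutte \cite{Oxle11}. Part~\ref{l:deci} of the next lemma is the usual 2-sum
decomposition \cite{Cunn80}.

\begin{lemma}
\label{l:dec}
Let $V$ be admissible, and suppose that $2\leq|Y|\leq n-1$ and $c(Y)\leq 1$.
Then there exist admissible subspaces $V_1$ and $V_2$, with $n-|Y|+1$ and $|Y|$
arguments respectively, such that the following hold.
\begin{enumerate}
\item\label{l:deci}
$\Theta_V(A_1,\ldots,A_n)=
\Theta_{V_1}\big((A_i)_{i\notin Y},\Theta_{V_2}((A_i)_{i\in Y})\big)$.
\item\label{l:decii}
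If $\theta_V\in\Sq$, then $\theta_{V_1}\in\Sq$ and $\theta_{V_2}\in\Sq$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:deci}: The vector $v^*|_Y$ is not in $V^Y$, because its scalar product
with $w^*|_Y$ is $\sum_{i\in Y}\lambda_i>0$. Hence $c(Y)=1$, and $V^Y$ is the
kernel of a nonzero linear form $\ell$ on $V|_Y$. With
$Y^c=\{0,\ldots,n\}\smallsetminus Y$, set
\begin{equation}
V_1=\{(v|_{Y^c},\ell(v|_Y))\mid v\in V\}\quad\text{and}\quad
V_2=\{(\ell(v|_Y),v|_Y)\mid v\in V\}.
\end{equation}
Neither these spaces nor their orthogonal complements contain $\delta_0$. Since
$\ker\ell=V^Y$, a vector $(v',v'')$ lies in $V$ if and only if $(v',s)\in V_1$
and $(s,v'')\in V_2$ for some $s\in\RR$. Likewise, $(w',w'')$ lies in $V^\perp$
if and only if $(w',t)\in V_1^\perp$ and $(-t,w'')\in V_2^\perp$ for some
$t\in\RR$. Indeed, if $(w',w'')\in V^\perp$, then $w''$ annihilates $V^Y$ and
therefore acts on $V|_Y$ as $t\ell$ for some $t$. The identity now follows from
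\eqref{e:graph}. In particular,
\begin{equation}
\label{e:nest}
\theta_V(a',a'')=\theta_{V_1}\big(a',\theta_{V_2}(a'')\big),
\end{equation}
so that $\theta_{V_1}$ and $\theta_{V_2}$ depend on each of their variables.

\ref{l:decii}: By \eqref{e:nest} and homogeneity,
$\theta_{V_1}(a',t)=\theta_V(a',t\one/\theta_{V_2}(\one))$, where
$\one=(1,\ldots,1)$. Hence $\theta_{V_1}\in\Sq$.

Now let $b$ be the index of the last argument of $V_1$, and let $v^*$ and $w^*$
refer to $V_1$. The polyhedron
\begin{equation}
\{w\in V_1^\perp\mid w_0=-1\;\text{and}\;(\forall i\neq 0)\;v_i^*w_i\geq 0\}
\end{equation}
is bounded, since $\sum_{i\neq 0}v_i^*w_i=1$ on it, and it contains $w^*$. It
therefore has a vertex $w$ with $w_b\neq 0$. Let $C$ be the support of $w$.
Since $w$ is a vertex, $(V_1^\perp)^C=\RR w$, and so $V_1|_C$ is the hyperplane
of $\RR^C$ orthogonal to $w$. Define $a'_\varepsilon$ by giving the value
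$1/\varepsilon$ to the variables in $C\smallsetminus\{0,b\}$ and the value
$\varepsilon$ to those outside $C$. For every $t>0$,
\begin{equation}
\frac{1}{w_b^2/t+O(\varepsilon)}\leq\theta_{V_1}(a'_\varepsilon,t)
\leq\frac{t}{w_b^2}+O(\varepsilon).
\end{equation}
The lower bound is the Cauchy--Schwarz inequality applied to
$\sum_{i\neq 0}w_iv_i=1$. For the upper bound, take $v\in V_1$ with $v_0=1$,
$v_b=1/w_b$, and $v_i=0$ elsewhere on $C$. By \eqref{e:nest},
$w_b^2\theta_V(a'_\varepsilon,\cdot)\to\theta_{V_2}$ pointwise on the positive
orthant as $\varepsilon\downarrow 0$, and Lemma~\ref{l:vitali} applies.
\end{proof}

Applying Lemma~\ref{l:dec} repeatedly, we write $\Theta_V$ as a nest of
operations associated with prime subspaces, in which each $A_i$ occurs once. We
call these operations the \emph{prime factors} of the decomposition.

From now on, products of vectors in $\CC^n$ are taken entrywise. With $\lambda$
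as in \eqref{e:base}, we write
\begin{equation}
\av{f}=\sum_{i=1}^n\lambda_if_i\quad\text{and}\quad\|f\|^2=\av{|f|^2},
\end{equation}
and orthogonality in $\RR^n$ refers to $(f,f')\mapsto\av{ff'}$. The orthogonal
projector onto a subspace $U$ is $P_U$.

\begin{lemma}
\label{l:jet}
Let $V$ be admissible and define $g\colon\DD^n\to\DD$ by
\begin{equation}
\label{e:g}
g(z)=\frac{\theta_V(a)-\theta_V(a^*)}{\theta_V(a)+\theta_V(a^*)},
\quad\text{where}\quad a_i=a_i^*\,\frac{1+z_i}{1-z_i}.
\end{equation}
Then there is an orthogonal decomposition $\RR^n=\RR\one\oplus E\oplus E'$ such
that the following hold.
\begin{enumerate}
\item\label{l:jeti}
$c(Y)=|Y|-\dim E^Y-\dim(E')^Y$ for every $Y\subset\{1,\ldots,n\}$.
\item\label{l:jetii}
$g(z)=\av{z}+h(z)+O(|z|^3)$, where $h$ is the quadratic polynomial given for
real $z$ by $h(z)=\|P_{E'}z\|^2-\|P_Ez\|^2$. In particular,
$h(\zeta)=\|\zeta\|^2$ for every $\zeta\in(\ii E)\cup E'$.
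\end{enumerate}
\end{lemma}
\begin{proof}
Set $E=\{(v_i/v_i^*)_{1\leq i\leq n}\mid v\in V,\;v_0=0\}$. Since
$w^*\in V^\perp$, we have $E\perp\one$. Let $E'$ be the orthogonal complement of
$\RR\one\oplus E$.

\ref{l:jeti}: We have $e'\in E'$ if and only if
$(0,(\lambda_ie'_i/v_i^*)_i)\in V^\perp$. Thus $\dim E^Y=\dim V^Y$ and
$\dim(E')^Y=\dim(V^\perp)^Y$, and \eqref{e:dim} applies.

\ref{l:jetii}: For small $s\in\RR^n$,
\begin{equation}
\frac{\theta_V(a^*(\one+s))}{\theta_V(a^*)}
=\min_{e\in E}\av{(\one+s)(\one+e)^2}=1+\av{s}-\|P_Es\|^2+O(|s|^3).
\end{equation}
Substituting $s=2z+2z^2+O(|z|^3)$, we obtain
$g(z)=\av{z}+\av{z^2}-\av{z}^2-2\|P_Ez\|^2+O(|z|^3)$ for real $z$. It remains to
note that $\av{z^2}-\av{z}^2=\|P_Ez\|^2+\|P_{E'}z\|^2$.
\end{proof}

\subsection{A rigidity property}

In this subsection $V$ is prime, $n\geq 3$, and $E$ and $E'$ are as in
Lemma~\ref{l:jet}. We set $\widetilde E=\RR\one\oplus E$ and
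$\widetilde E'=\RR\one\oplus E'$.

\begin{lemma}
\label{l:line}
Let $U$ be a hyperplane of $\widetilde E'$. Then
$\mathcal D=\{d\in\RR^n\mid dU\perp\widetilde E\}$ has dimension at most $1$.
\end{lemma}
\begin{proof}
Let $d\in\mathcal D\smallsetminus\{0\}$ and let $Y$ be its support. The form
$(f,f')\mapsto\av{dff'}$ is nondegenerate on $\RR^Y$, so
$\dim\widetilde E|_Y+\dim U|_Y\leq|Y|$. Hence
$\dim\widetilde E|_Y+\dim\widetilde E'|_Y\leq|Y|+1$. By \eqref{e:dim} and
Lemma~\ref{l:jet}\ref{l:jeti}, this means that $c(Y)\leq 1$. Thus $|Y|=1$ or
$|Y|=n$.

Suppose that $\dim\mathcal D\geq 2$. Then $\mathcal D$ contains a nonzero vector
with a zero entry, hence some $\delta_i$. It also contains a nonzero vector
vanishing at $i$, hence some $\delta_j$ with $j\neq i$. But the support of
$\delta_i+\delta_j$ has $2\leq n-1$ elements, a contradiction.
\end{proof}

\begin{lemma}
\label{l:rigid}
Let $(u_j)$ be a nonempty finite family of nonzero vectors in $\one^\perp$, let
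$s_j\in\RR$, and let $\nu_j>0$. Suppose that, for all $e\in E$ and $e'\in E'$,
\begin{align}
&(\forall j)\quad\av{u_jee'}=s_j\av{u_je}\av{u_je'},\label{e:r1}\\
&\textstyle\sum_j\nu_j\av{u_je}\av{u_je'}=0.\label{e:r2}
\end{align}
Then $(u_j)$ spans $\one^\perp$.
\end{lemma}
\begin{proof}
Let $W$ be the span of $(u_j)$ and let $Z$ be the orthogonal complement of
$\RR\one\oplus W$. By \eqref{e:r2}, the positive operator
$f\mapsto\sum_j\nu_j\av{u_jf}u_j$ on $\one^\perp$ leaves $E$ and $E'$ invariant.
Its kernel is $Z$. Hence $Z=N\oplus N'$, where $N=Z\cap E$ and $N'=Z\cap E'$. If
$e\in N$, then $u_je\perp\one$ and, by \eqref{e:r1}, $u_je\perp E'$. The same
argument applies to $N'$, and therefore
\begin{equation}
\label{e:mult}
WN\subset E\quad\text{and}\quad WN'\subset E'.
\end{equation}

We claim that $u_ju_k\perp Z$ for all $j$ and $k$. Fix $e\in N$, and set
$t_{jk}=\av{u_ju_ke}$ and $\eta_j=P_{E'}u_j$. Applying \eqref{e:r1} and
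\eqref{e:r2} to $u_ke\in E$, we obtain
\begin{equation}
(\forall e'\in E')\;\;\av{u_ju_kee'}=t_{jk}s_j\av{\eta_je'}
\qquad\text{and}\qquad\sum_j\nu_jt_{jk}\eta_j=0.
\end{equation}
Both $\av{u_ju_kee'}$ and $t_{jk}$ are symmetric in $j$ and $k$. Consequently,
\begin{equation}
\label{e:comm}
t_{jk}(s_j\eta_j-s_k\eta_k)=0.
\end{equation}
Now fix $k$ and set $\xi=s_k\eta_k$, $w=\sum_j\nu_jt_{jk}u_j$, and
$d=\one+s_ku_k$. Since $P_{E'}w=0$, we have $w\in E$. By \eqref{e:r1} and
\eqref{e:comm}, for all $f\in E$ and $f'\in E'$,
\begin{equation}
\av{wff'}=\av{wf}\av{\xi f'}\quad\text{and}\quad
\av{dff'}=\av{df}\av{\xi f'}.
\end{equation}
These identities also hold for $f=\one$, because $\av{wf'}=\av{w}=0$,
$\av{df'}=\av{\xi f'}$, and $\av{d}=1$. Thus $w$ and $d$ both belong to the
space $\mathcal D$ of Lemma~\ref{l:line}, with
$U=\{f'-\av{\xi f'}\one\mid f'\in E'\}$. Since $\av{d}=1$ and $\av{w}=0$, it
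follows that $w=0$. Hence $\sum_j\nu_jt_{jk}^2=\av{wu_ke}=0$, and every $t_{jk}$
vanishes. So $u_ju_k\perp N$. Exchanging the roles of $E$ and $E'$ gives
$u_ju_k\perp N'$, which proves the claim.

The claim says that $\RR\one\oplus W$ is a unital subalgebra of $\RR^n$. It
therefore consists of the vectors that are constant on the blocks of a partition
of $\{1,\ldots,n\}$. There are at least two blocks, since $W\neq\{0\}$. Suppose
that some block $Y$ has $|Y|\geq 2$, and let $\one_Y$ be its characteristic
vector. Every $f\perp\one$ supported in $Y$ lies in $Z$, say $f=e+e'$ with
$e\in N$ and $e'\in N'$. Then $f=\one_Ye+\one_Ye'\in E^Y+(E')^Y$ by
\eqref{e:mult}. Hence $\dim E^Y+\dim(E')^Y\geq|Y|-1$, that is, $c(Y)\leq 1$.
This contradicts primality. All the blocks are thus singletons, and
$W=\one^\perp$.
\end{proof}

\section{Main result}
\label{sec:3}

We first treat a single prime factor.

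\begin{proposition}
\label{p:1}
Let $V$ be prime, with $n\geq 3$ arguments, and suppose that $\theta_V\in\Sq$.
Then $q\geq n$.
\end{proposition}
\begin{proof}
We use the notation of Lemma~\ref{l:jet}. After a conformal change of variables,
$g$ is the locally uniform limit of a sequence of superpositions of holomorphic
maps from $\DD^q$ to $\DD$. The index of this sequence is suppressed. The
symbols $o(1)$ and $O(1)$ refer to it, and they are uniform in the sizes of the
superpositions.

\smallskip
\emph{Step 1: a martingale.}
Represent a superposition by a finite rooted tree. Each node carries a
holomorphic function from $\DD^n$ to $\DD$, and each leaf carries a coordinate
function. The function at an interior node is obtained by substituting those of
its $q$ children into some $\psi\colon\DD^q\to\DD$. By inserting coordinate
projections, we may assume that all the leaves have the same depth $T$.

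Compose the function at each node with an automorphism of $\DD$ so that it
vanishes at $0$, and modify the maps $\psi$ accordingly. At the root, these
automorphisms can be chosen to tend to the identity. Working from the root down,
we then rotate the functions at the children of each node so that its map $\psi$
has nonnegative first derivatives $\mu_1,\ldots,\mu_q$ at $0$.
Lemma~\ref{l:schwarz} now attaches to each interior node a number $\kappa$ and a
form $Q$. Each leaf carries a function $z\mapsto\omega z_i$ with $|\omega|=1$.

Consider the random walk that starts at the root and moves from a node to its
$j$th child with probability $\mu_j$. With probability $\kappa$ it moves instead
to an absorbing state, which carries the zero function. We denote by $\EE$ the
expectation and by $\EE_t$ the conditional expectation at time $t$. The data of
the node occupied at time $t$ are indexed by $t$, with $\kappa_t=0$ and $Q_t=0$
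in the absorbing state. Sums over $t$ run from $0$ to $T-1$.

Expand the function at time $t$ as $\av{d_tz}+h_t(z)+O(|z|^3)$. By the Schwarz
lemma, the vector $d$ associated in this way with any node satisfies
$\av{|d|}\leq 1$. For $\zeta\in\CC^n$, let $x_t(\zeta)\in\CC^q$ list the numbers
$\av{d\zeta}$ for the $q$ children of the current node. Let $h^\psi_t$ be the
quadratic part of the current map $\psi$, taken to be $0$ in the absorbing
state. The chain rule gives
\begin{equation}
\label{e:chain}
d_t=\EE_td_{t+1}\quad\text{and}\quad
h_t(\zeta)=\EE_th_{t+1}(\zeta)+h^\psi_t\big(x_t(\zeta)\big).
\end{equation}
At the final time, $h_T=0$ and $\av{d_Tf}=\omega f_I$ for all $f$. Here $I$ is a
random index, and $|\omega|=1$ unless the walk has been absorbed, in which case
$\omega=0$. At the root, $d_0\to\one$ and $h_0\to h$.

Since $\EE\omega=\av{d_0}\to 1$ and $|\omega|\leq 1$, we have
$\EE|1-\omega|^2=o(1)$. Set $m_t=\re d_t$ and $\Delta_t=m_{t+1}-m_t$. The
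probability of absorption is $\EE\sum_t\kappa_t$, and martingale increments are
orthogonal. Therefore
\begin{equation}
\label{e:s1}
\EE\sum_t\kappa_t=o(1),\qquad\EE\sum_t\av{\Delta_t}^2=o(1),\qquad
\EE\sum_t\|\im(d_{t+1}-d_t)\|^2=o(1).
\end{equation}

\emph{Step 2: the increments along $E$ and $E'$ are nearly uncorrelated.}
Fix $\zeta\in\CC^n$. The first two terms of \eqref{e:Q}, evaluated at
$x_t(\zeta)$, add up to the conditional variance of $\av{d_{t+1}\zeta}$. Hence
\eqref{e:chain} and \eqref{e:s1} yield
\begin{align}
\EE\sum_tQ_t\big(x_t(\zeta)\big)
&=\EE|\omega\zeta_I|^2-|\av{d_0\zeta}|^2-\re h_0(\zeta)+o(1)\nonumber\\
&=\|\zeta\|^2-|\av{\zeta}|^2-\re h(\zeta)+o(1),
\label{e:defect}
\end{align}
where we used
$\EE|\omega\zeta_I|^2=\EE(\omega|\zeta_I|^2)+o(1)=\av{d_0|\zeta|^2}+o(1)$. This
quantity is always $O(1)$. By Lemma~\ref{l:jet}\ref{l:jetii}, it is $o(1)$ when
$\zeta\in(\ii E)\cup E'$.

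Let $e\in E$ and $e'\in E'$, and set $x_t=x_t(e)$ and $y_t=x_t(e')$. Denote by
$Q_t(\cdot,\cdot)$ the symmetric real bilinear form of $Q_t$. Since $Q_t\geq 0$,
the Cauchy--Schwarz inequality and \eqref{e:defect} give
\begin{equation}
\label{e:cs}
\EE\sum_t|Q_t(x_t,y_t)|=o(1)\quad\text{and}\quad
\EE\sum_t|Q_t(\ii x_t,\ii y_t)|=o(1).
\end{equation}
The first estimate uses $\zeta=e'$, and the second uses $\zeta=\ii e$. The term
$h^\psi_t$ cancels when the two forms are added, so that
\begin{equation}
Q_t(x_t,y_t)+Q_t(\ii x_t,\ii y_t)
=2\re\EE_t\Big(\av{(d_{t+1}-d_t)e}\,\overline{\av{(d_{t+1}-d_t)e'}}\Big)
+O(\kappa_t).
\end{equation}
Define a bilinear form on $E\times E'$ by
$C_t(e,e')=\EE_t(\av{\Delta_te}\av{\Delta_te'})$, and equip such forms with the
Hilbert--Schmidt norm. Letting $e$ and $e'$ run through bases, we deduce from
\eqref{e:s1} and \eqref{e:cs} that
\begin{equation}
\label{e:s2}
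\EE\sum_t\|C_t\|=o(1).
\end{equation}

\emph{Step 3: a nearly conserved quantity.}
For $m\in\RR^n$, define a bilinear form on $E\times E'$ by
\begin{equation}
F(m)(e,e')=\av{mee'}-\av{me}\av{me'},
\end{equation}
and set $F_t=F(m_t)$. The forms $F_t$ are uniformly bounded, and
$\EE_t(F_{t+1}-F_t)=-C_t$. Moreover, $F_T(e,e')=(\rho-\rho^2)e_Ie'_I$ with
$\rho=\re\omega$, so $\EE\|F_T\|^2=o(1)$. Expanding
$\|F_{t+1}\|^2-\|F_t\|^2$ and summing, we obtain
\begin{equation}
\label{e:s3}
\EE\sum_t\|F_{t+1}-F_t\|^2\leq\EE\|F_T\|^2+2\,\EE\sum_t\|F_t\|\,\|C_t\|=o(1).
\end{equation}

\emph{Step 4: selection of a node.}
Set
\begin{equation}
\sigma_t=\EE_t\|\Delta_t\|^2\quad\text{and}\quad
\varepsilon_t=\kappa_t+\EE_t\av{\Delta_t}^2+\|C_t\|+\EE_t\|F_{t+1}-F_t\|^2.
\end{equation}
By \eqref{e:s1}, \eqref{e:s2}, and \eqref{e:s3}, $\EE\sum_t\varepsilon_t=o(1)$.
Fix $r$ with $0<r<\min_i\sqrt{\lambda_i}$. Since $m_T$ has a zero entry,
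$\|m_T-\one\|>r$. The stopping time $\tau=\min\{t\mid\|m_t-\one\|\geq r\}$ is
therefore at most $T$. As $m_0\to\one$, we eventually have
\begin{equation}
\EE\sum_{t<\tau}\sigma_t=\EE\|m_\tau-m_0\|^2\geq\frac{r^2}{4}
\quad\text{and}\quad\EE\sum_t\varepsilon_t<\frac{r^3}{4}.
\end{equation}
So one of the trees has a node at which $\|m-\one\|<r$ and
$\varepsilon<r\sigma$. Letting $r\downarrow 0$, we obtain a sequence of interior
nodes along which
\begin{equation}
\label{e:node}
m\to\one,\qquad\sigma>0,\qquad\text{and}\qquad\varepsilon/\sigma\to 0.
\end{equation}

\emph{Step 5: passage to the limit.}
At such a node, write the increment of $m$ toward the $j$th child as $s_ju_j$,
with $s_j\geq 0$ and $\|u_j\|=1$, and set $\nu_j=\mu_js_j^2/\sigma$. The
increment toward the absorbing state is $-m$, and its probability $\kappa$ is
$o(\sigma)$. Hence $\sum_j\nu_j\to 1$. The numbers $\sigma$, $\mu_j$, $s_j$, and
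$\nu_j$ are bounded. After passing to a subsequence, we may assume that $\mu_j$,
$s_j$, $\nu_j$, and $u_j$ converge, and we keep the same letters for their
limits. Let $J=\{j\mid\nu_j>0\}$, which is nonempty.

We now use each term of $\varepsilon$ in \eqref{e:node}. The term
$\EE_t\av{\Delta_t}^2$ shows that $u_j\perp\one$ for $j\in J$. The term
$\|C_t\|$ gives \eqref{e:r2}. Next,
\begin{equation}
\frac{F(m+su)-F(m)}{s}(e,e')
=\av{uee'}-\av{ue}\av{me'}-\av{me}\av{ue'}-s\av{ue}\av{ue'},
\end{equation}
and $\av{me}\to 0$ and $\av{me'}\to 0$ because $m\to\one$. The last term of
$\varepsilon$ therefore gives \eqref{e:r1} for $j\in J$. By Lemma~\ref{l:rigid},
$(u_j)_{j\in J}$ spans a space of dimension $n-1$.

Finally, before the passage to the limit, the martingale property reads
$\sum_j\mu_js_ju_j=\kappa m$. Dividing by $\sqrt\sigma$ and using
$\kappa=o(\sigma)$, we obtain in the limit
\begin{equation}
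\sum_{j=1}^q\sqrt{\mu_j}\,\big(\sqrt{\nu_j}\,u_j\big)=0,
\quad\text{where}\quad\sum_{j=1}^q\mu_j=1.
\end{equation}
The $q$ vectors $\sqrt{\nu_j}\,u_j$ are thus linearly dependent. Since they span
a space of dimension $n-1$, we conclude that $n-1\leq q-1$.
\end{proof}

We can now solve Problem~\ref{prob:1}. We say that $\Theta$ is a pointwise limit
of a class of operations if, for every $\varepsilon>0$ and every finite family
of data $(\HH,A_1,\ldots,A_n,x)$, some $\Psi$ in the class satisfies
$\|\Psi(A_1,\ldots,A_n)x-\Theta(A_1,\ldots,A_n)x\|\leq\varepsilon$ for each
member of the family.

\begin{theorem}
\label{t:1}
In the setting of Problem~\ref{prob:1}, decompose $\Theta$ into prime factors,
and let $q^*$ be the largest number of arguments of a factor. Let $q\geq 2$ and
let $\Omega$ be a nonempty open subset of $\RPP^n$. Then the following are
equivalent.
\begin{enumerate}
\item\label{t:i}
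$q\geq q^*$.
\item\label{t:ii}
$\Theta$ is a nest of operations of the form \eqref{e:Theta}, each with at most
$q$ arguments, in which every $A_i$ occurs once.
\item\label{t:iii}
$\Theta$ is a pointwise limit of superpositions of order $q$.
\item\label{t:iv}
For every finite set $\Omega_0\subset\Omega$ and every $\varepsilon>0$, there
exists $\phi\in\mathcal S_q$ such that $|\phi-\theta|\leq\varepsilon$ on
$\Omega_0$.
\item\label{t:v}
$\theta\in\Sq$.
\end{enumerate}
In particular, $q^*$ does not depend on the decomposition, and it is the
solution to Problem~\ref{prob:1}.
\end{theorem}
\begin{proof}
\ref{t:i}$\Rightarrow$\ref{t:ii}: Lemma~\ref{l:dec}\ref{l:deci}.

\ref{t:ii}$\Rightarrow$\ref{t:iii}: Operations of the form \eqref{e:Theta} are
natural.

\ref{t:iii}$\Rightarrow$\ref{t:iv}: Take $\HH=\RR$, $A_i=a_i\Id$ with
$a\in\Omega_0$, and $x=1$, and use Lemma~\ref{l:symbol}.

\ref{t:iv}$\Rightarrow$\ref{t:v}: Exhaust a countable dense subset of $\Omega$
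by finite sets and use Lemma~\ref{l:vitali}.

\ref{t:v}$\Rightarrow$\ref{t:i}: By Lemma~\ref{l:dec}\ref{l:decii}, the symbol
of every prime factor lies in $\Sq$. By Proposition~\ref{p:1}, a factor with at
least three arguments has at most $q$ of them. The other factors have two
arguments, and $2\leq q$.
\end{proof}

\begin{corollary}
\label{c:1}
Let $n\geq 3$ and set $L_k\colon(x,y)\mapsto x+ky$ for $0\leq k\leq n$. Then the
operation \eqref{e:Theta} is not a pointwise limit of superpositions of order
$n-1$. Its symbol
\begin{equation}
\label{e:ex}
\theta(a)=\sum_{k=1}^na_k-\frac{\big(\sum_{k=1}^nka_k\big)^2}
{\sum_{k=1}^nk^2a_k}
\end{equation}
does not belong to $\overline{\mathcal S}_{n-1}$.
\end{corollary}
\begin{proof}
The function \eqref{e:ex} depends on each variable, and any two of the forms
$L_k$ are linearly independent. If $2\leq|Y|\leq n-1$, then both $Y$ and its
complement in $\{0,\ldots,n\}$ have at least two elements. Hence $\dim V|_Y=2$
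and $V^Y=\{0\}$. Thus $V$ is prime and $q^*=n$.
\end{proof}

\begin{remark}
By \eqref{e:g}, Corollary~\ref{c:1} provides, for every $n\geq 3$, a rational
map $\DD^n\to\DD$ that is not a locally uniform limit of superpositions of
holomorphic maps $\DD^{n-1}\to\DD$. The proof of Proposition~\ref{p:1} shows
that even its Taylor polynomial of degree two at $0$ is not a limit of the
corresponding Taylor polynomials of such superpositions. Since it uses
compactness, the proof gives no numerical value for the gap.
\end{remark}

\section{Application to convex minimization}
\label{sec:4}

Let $f_1,\ldots,f_n$ be strongly convex functions on $\HH$ with Lipschitzian
gradients. The counterpart of \eqref{e:Theta} is the infimal postcomposition
\begin{equation}
\label{e:post}
x\mapsto\min_{y\in\HH^p,\,L_0y=x}\;\sum_{i=1}^nf_i(L_iy),
\end{equation}
whose gradient is $\Theta(\nabla f_1,\ldots,\nabla f_n)$
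\cite[Corollary~2.6]{Beck14}.

Let us say that an operation on $q$ convex functions has symbol $\phi\in\PP_q$
if it maps the functions $x\mapsto a_jx^2/2$ on $\RR$, with $a\in\RPP^q$, to
$x\mapsto\phi(a)x^2/2$. Nothing is assumed about its action on other functions.
The sum, infimal convolution, conjugation, Moreau envelope, and proximal average
have the respective symbols
\begin{equation}
a_1+a_2,\qquad\frac{a_1a_2}{a_1+a_2},\qquad\frac1a,\qquad\frac{a}{1+\gamma a},
\qquad\Big(\sum_j\frac{\alpha_j}{1+a_j}\Big)^{-1}-1,
\end{equation}
where $\gamma>0$ and $(\alpha_j)$ are convex weights. Rescalings and all the
operations \eqref{e:post} also have symbols.

\begin{theorem}
\label{t:2}
In the setting of Theorem~\ref{t:1}, suppose that $2\leq q<q^*$. Then there
exist $\varepsilon>0$ and finitely many $n$-tuples of quadratic functions on
$\RR$ with the following property. Every formula in $f_1,\ldots,f_n$, built from
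operations that have a symbol and at most $q$ arguments, differs from
\eqref{e:post} at $x=1$ by more than $\varepsilon$ for one of these tuples. For
every $n\geq 3$, this applies with $q=n-1$ to
\begin{equation}
x\mapsto\min_{y\in\HH}\big(f_1(x+y)+f_2(x+2y)+\cdots+f_n(x+ny)\big).
\end{equation}
\end{theorem}
\begin{proof}
For $f_i\colon x\mapsto a_ix^2/2$, the formula takes the value $\phi(a)/2$ at
$x=1$, for some $\phi\in\mathcal S_q$, while \eqref{e:post} takes the value
$\theta(a)/2$. The first assertion thus follows from the failure of
Theorem~\ref{t:1}\ref{t:iv}, and the second from Corollary~\ref{c:1}.
\end{proof}

\begin{remark}
Many splitting methods are assembled from $\Id$ and the reflected resolvents
$2J_{\gamma A_i}-\Id$ by compositions and by combinations
$\alpha R+\beta R'$ with $|\alpha|+|\beta|\leq 1$. On scalars, if $\Id$ is
replaced by $\rho\Id$ with $\rho\uparrow 1$, such a map is seen to be a limit of
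superpositions of holomorphic maps $\DD^2\to\DD$. Hence, when $q^*\geq 3$, no
sequence of formulas of this kind converges pointwise to
$2J_{\Theta(A_1,\ldots,A_n)}-\Id$ for all regular $A_1,\ldots,A_n$. On the other
hand, $J_{\Theta(A_1,\ldots,A_n)}z=L_0y$, where $y\in\HH^p$ solves
\begin{equation}
L_0^*z=L_0^*L_0y+\sum_{i=1}^nL_i^*\big(A_i(L_iy)\big),
\end{equation}
and the algorithm of \cite{Beck14} splits this equation fully. In this sense the
passage to a product space cannot be avoided. Our results do not bound the
number of factors that such a space must have.
\end{remark}

\section{Applications to networks and operator means}
\label{sec:5}

\subsection{Resistor networks}

Let $G$ be a finite connected graph with two terminals and $n\geq 2$ edges, each
of which lies on a simple path between the terminals. Let $y$ be a vertex
potential that vanishes at one terminal. Let $L_0y$ be its value at the other
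terminal, and let $L_iy$ be its difference across edge $i$. Then \eqref{e:theta}
is the effective conductance of $G$, and \eqref{e:Theta} extends to nonlinear
operators the network operations of \cite{Ande75}.

\begin{corollary}
\label{c:2}
The following hold.
\begin{enumerate}
\item\label{c:2i}
Suppose that $G$, with an additional edge joining the terminals, is simple and
3-connected. Then $q^*=n$. In particular, $q^*=5$ for the Wheatstone bridge.
\item\label{c:2ii}
Suppose that $\theta\in\overline{\mathcal S}_4$. Then $G$ is a series-parallel
network.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:2i}: The matroid of $(L_0,\ldots,L_n)$ is the cycle matroid of the
augmented graph. The cycle matroid of a simple 3-connected graph is 3-connected
\cite[Section~8.1]{Oxle11}, so $V$ is prime. For the bridge, the augmented graph
is $K_4$.

\ref{c:2ii}: By Duffin's theorem \cite{Duff65}, a two-terminal network as above
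that is not series-parallel can be reduced to the Wheatstone bridge by deleting
and contracting edges. These reductions amount to letting conductances tend to
$0$ or to $+\infty$. By Lemma~\ref{l:vitali}, the conductance of the bridge
would then lie in $\overline{\mathcal S}_4$, contrary to \ref{c:2i}.
\end{proof}

Consider series-parallel networks of arbitrary size, whose conductances are
constants or positive multiples of the $a_i$ and of their reciprocals. Their
effective conductances lie in $\mathcal S_2$. By Corollary~\ref{c:2}, they
cannot approximate the effective conductance of $G$ on any open set of values of
$a$, unless $G$ is itself series-parallel.

\subsection{Operator means}

By a \emph{connection} we mean a function of several positive definite operators
that has positive definite values, respects direct sums and unitary conjugation,
is positively homogeneous, and preserves the Loewner order. The Kubo--Ando means
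and the Karcher mean are connections. We use Loewner's theorem in several
variables \cite[Theorem~A]{Palf14}: an order-preserving function of this type
continues analytically to tuples with positive imaginary parts, and its values
there have nonnegative imaginary part.

\begin{corollary}
For every $n\geq 3$, the connection
\begin{equation}
\label{e:mean}
(A_1,\ldots,A_n)\mapsto\sum_{k=1}^nA_k-\bigg(\sum_{k=1}^nkA_k\bigg)
\bigg(\sum_{k=1}^nk^2A_k\bigg)^{-1}\bigg(\sum_{k=1}^nkA_k\bigg)
\end{equation}
is not a pointwise limit of superpositions of connections with fewer than $n$
variables, even on matrices of order one.
\end{corollary}
\begin{proof}
The quadratic form of \eqref{e:mean} at $x$ is the minimum over $y$ of
$\sum_k\langle x+ky\mid A_k(x+ky)\rangle$. Hence \eqref{e:mean} is a connection,
and its restriction to scalars is \eqref{e:ex}.

Now let $\phi$ be the restriction to scalars of any connection with $q$
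variables, continued analytically as above. For $a\in\RPP^q$, the identity
$\phi(ta)=t\phi(a)$ extends from $t>0$ to $t=\ii$. Thus
$z\mapsto-\ii\phi(\ii z)$ is a holomorphic function on $\CC_+^q$ with
nonnegative real part, and it agrees with $\phi>0$ on $\RPP^q$. By the minimum
principle, it belongs to $\PP_q$. Superpositions of connections with fewer than
$n$ variables therefore restrict to functions in $\mathcal S_{n-1}$. The
conclusion follows from Corollary~\ref{c:1} and the equivalence
\ref{t:iv}$\Leftrightarrow$\ref{t:v} of Theorem~\ref{t:1}.
\end{proof}

After normalization, \eqref{e:mean} is thus an operator mean of $n$ variables
which, unlike the Karcher mean, cannot be reached by iterating means of fewer
variables.

\begin{thebibliography}{99}\small

\bibitem{Ande69}
W. N. Anderson, Jr. and R. J. Duffin, Series and parallel addition of matrices,
{\em J. Math. Anal. Appl.}, vol. 26, pp. 576--594, 1969.

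\bibitem{Ande75}
W. N. Anderson, Jr., R. J. Duffin, and G. E. Trapp, Matrix operations induced by
network connections, {\em SIAM J. Control}, vol. 13, pp. 446--461, 1975.

\bibitem{Ando63}
T. And\^o, On a pair of commutative contractions, {\em Acta Sci. Math.
(Szeged)}, vol. 24, pp. 88--90, 1963.

\bibitem{Auma86}
R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, {\em Israel J.
Math.}, vol. 54, pp. 159--180, 1986.

\bibitem{Bart16}
S. Bartz, H. H. Bauschke, S. M. Moffat, and X. Wang, The resolvent average of
monotone operators: Dominant and recessive properties, {\em SIAM J. Optim.},
vol. 26, pp. 602--634, 2016.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{Beck14}
S. R. Becker and P. L. Combettes, An algorithm for splitting parallel sums of
linearly composed monotone operators, with applications to signal recovery,
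{\em J. Nonlinear Convex Anal.}, vol. 15, pp. 137--159, 2014. arXiv:1305.5828.

\bibitem{Bott49}
R. Bott and R. J. Duffin, Impedance synthesis without use of transformers,
{\em J. Appl. Phys.}, vol. 20, p. 816, 1949.

\bibitem{Chaf21}
T. Chaffey and R. Sepulchre, Monotone one-port circuits, arXiv:2111.15407.

\bibitem{Comb18}
P. L. Combettes, Monotone operator theory in convex optimization, {\em Math.
Program.}, vol. 170, pp. 177--206, 2018.

\bibitem{Comb23}
P. L. Combettes, Resolvent and proximal compositions, {\em Set-Valued Var.
Anal.}, vol. 31, 2023. arXiv:2209.06200.

\bibitem{Svva12}
P. L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm for solving
inclusions with mixtures of composite, Lipschitzian, and parallel-sum type
monotone operators, {\em Set-Valued Var. Anal.}, vol. 20, pp. 307--330, 2012.

\bibitem{Cunn80}
W. H. Cunningham and J. Edmonds, A combinatorial decomposition theory,
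{\em Canad. J. Math.}, vol. 32, pp. 734--765, 1980.

\bibitem{Duff65}
R. J. Duffin, Topology of series-parallel networks, {\em J. Math. Anal. Appl.},
vol. 10, pp. 303--318, 1965.

\bibitem{Holb12}
J. Holbrook, No dice: A deterministic approach to the Cartan centroid,
{\em J. Ramanujan Math. Soc.}, vol. 27, pp. 509--521, 2012.

\bibitem{Kali14}
D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, {\em Foundations of Free
Noncommutative Function Theory}. American Mathematical Society, 2014.

\bibitem{Kubo80}
F. Kubo and T. Ando, Means of positive linear operators, {\em Math. Ann.},
vol. 246, pp. 205--224, 1980.

\bibitem{Milt02}
G. W. Milton, {\em The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{Oxle11}
J. Oxley, {\em Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\bibitem{Palf14}
M. P\'alfia, L\"owner's theorem in several variables, arXiv:1405.5076.

\bibitem{Pass86}
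G. B. Passty, The parallel sum of nonlinear monotone operators, {\em Nonlinear
Anal.}, vol. 10, pp. 215--227, 1986.

\bibitem{Sver92}
V. \v{S}ver\'ak, Rank-one convexity does not imply quasiconvexity, {\em Proc.
Roy. Soc. Edinburgh Sect. A}, vol. 120, pp. 185--189, 1992.

\bibitem{Tart93}
L. Tartar, Some remarks on separately convex functions, in: {\em Microstructure
and Phase Transition}, pp. 191--204. Springer, 1993.

\bibitem{Varo74}
N. Th. Varopoulos, On an inequality of von Neumann and an application of the
metric theory of tensor products to operators theory, {\em J. Funct. Anal.},
vol. 16, pp. 83--100, 1974.

\bibitem{Vitu04}
A. G. Vitushkin, On Hilbert's thirteenth problem and related questions,
{\em Russian Math. Surveys}, vol. 59, pp. 11--25, 2004.

\end{thebibliography}

\end{document}
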